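# Subdifferential determination and the Lipschitz threshold for $C^{1,\omega}$-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani, Thibault and Zagrodny used enlarged inclusions of subdifferentials to prove that an essentially directionally smooth function is of class $C^{1,\omega}$ when its subdifferential has modulus of continuity $\omega$. We ask when it is enough that the function be determined, up to a constant, by its subdifferential on every open convex set. For locally Lipschitz functions on a Banach space $X$, the Clarke subdifferential and a concave modulus $\omega$, this is enough if and only if $\dim X=1$, or $\dim X<\infty$ and $\omega(t)=O(t)$. In all other cases we construct counterexamples that are nowhere strictly differentiable. The positive result comes from an integrability theorem: if the Clarke subdifferential of a Lipschitz function has the Aubin property and constant finite dimension $k$, then the function is locally $C^{1,1}$ along a foliation of codimension $k$ orthogonal to the subdifferential. In $\mathbb R^3$, this integrability fails for every concave modulus that is not $O(t)$.

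## 1. *Introduction*

Let $f$ be a locally Lipschitz function on an open subset of a Banach space $X$, and let $\partial f$ be its Clarke subdifferential. Continuity of $\partial f$ often forces $f$ to be smooth. For convex functions this follows from a theorem of Kenderov [**10**]. For prox-regular functions, Levy and Poliquin [**12**] showed in finite dimensions that the Aubin property of the subdifferential gives $C^{1,1}$-regularity. Bačák, Borwein, Eberhard and Mordukhovich [**1**] extended this to Hilbert spaces. Some hypothesis on $f$ is needed, since $\partial f$ can equal the dual unit ball $\mathbb B$ at every point [**4**]. Further irregular examples appear in [**3**, **6**, **7**].

Jourani, Thibault and Zagrodny [**9**] traced the phenomenon to an integration property. By [**15**], an essentially directionally smooth (eds) function $f$ satisfies, for every open convex set $V$ in its domain and every $\gamma\geqslant0$,
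$$\partial g\subset\partial f+\gamma\mathbb B\ \text{ on }V\quad\Longrightarrow\quad g-f\ \text{ is $\gamma$-Lipschitz on }V.\tag{1.1}$$
They proved in [**9**, Corollaries 4.6 and 4.7] that an eds function is $C^{1,\omega}$ whenever, locally and for some constant $M$,
$$\partial f(y)\subset\partial f(x)+M\omega(\|x-y\|)\mathbb B,\tag{1.2}$$
and even under a truncated form of this inclusion.

That argument needs (1.1) for small positive $\gamma$. The case $\gamma=0$ is the classical property of subdifferential determination, and we call functions that have it on every $V$ *locally determined*. It is natural to ask whether this weaker property already yields the regularity theorem.

Our main result, Theorem 4.2, answers the question for every nonzero Banach space and every concave modulus.

> *For locally Lipschitz functions, local determination and (1.2) imply $C^{1,\omega}$-regularity if and only if either $\dim X=1$, or $\dim X<\infty$ and $\omega(t)=O(t)$.*

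Thus the implication holds in the plane for Lipschitz subdifferentials, but fails there for a modulus such as $t\log\log(1/t)$ near $0$. In every infinite-dimensional space it fails even for Lipschitz subdifferentials. In our counterexamples, all values of $\partial f$ are translates of one compact convex set.

The positive part rests on a structure theorem that requires neither regularity nor determination. Suppose that $\partial f$ has the Aubin property and constant finite dimension near a point. Theorem 3.1 shows that the subspaces orthogonal to the sets $\partial f(x)$ are tangent to a foliation, that $f$ is $C^{1,1}$ on the leaves, and that solutions of $\partial g\subset\partial f$ can be varied freely, within a Lipschitz bound, across the leaves. The Frobenius theorems for Lipschitz fields in [**13**, **14**] assume a condition on Lie brackets. Here no such condition is assumed: the oscillation of the derivative of $f$ forces the flows to commute. We know of no earlier result of this kind.

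Unlike [**9**], which allows lower semicontinuous functions and abstract subdifferentials, we consider only locally Lipschitz functions and the Clarke subdifferential. Our use of Baire's theorem to obtain large subdifferentials follows [**3**, **4**]. The chains of small cost that we use to obtain determination are modelled on the description of Aubry sets in [**8**].

Section 2 fixes the terminology. Section 3 contains the foliation theorem and the $C^{1,1}$ result. The counterexamples and the classification are in Section 4. Section 5 shows that the foliation theorem also fails beyond the Lipschitz scale.

## 2. *Preliminaries*

Throughout, $X$ is a nonzero real Banach space, $B(x,r)$ is an open ball, and $\mathbb B$ is the closed unit ball of the dual space under consideration. We use the following facts from [**5**, Chapter 2]. The set $\partial f(x)$ is nonempty, convex and weak* compact. Its support function is
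$$f^\circ(x;v)=\limsup_{x'\to x,\ \tau\downarrow0}\tau^{-1}[f(x'+\tau v)-f(x')],$$
which is upper semicontinuous in $x$. By the mean value theorem, $f(y)-f(x)\in\langle\partial f(z),y-x\rangle$ for some $z\in[x,y]$. For a $C^1$ curve $c$, we have $(f\circ c)'\in\langle\partial f(c),c'\rangle$ almost everywhere. At a point of strict differentiability, $\partial f$ is a singleton.

We write $\dim\partial f(x)$ for the dimension of the affine hull of $\partial f(x)$. As in [**11**], we put
$$\mathcal U_f(x):=\{v\in X:\langle x^*-y^*,v\rangle=0\ \text{ for all }x^*,y^*\in\partial f(x)\}.$$
The mapping $\partial f$ has the *Aubin property* at $a$ for $a^*\in\partial f(a)$ if there are $r,\ell>0$ such that
$$\partial f(y)\cap B(a^*,r)\subset\partial f(x)+\ell\|x-y\|\mathbb B\quad\text{for all }x,y\text{ near }a.\tag{2.1}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *of Lipschitz type* if $\omega(t)/t$ is bounded. We say that $\partial f$ is *$\omega$-continuous* if (1.2) holds near each point, for some $M$. The class $C^{1,\omega}$ is understood in the same local sense. Since $\omega(t)\geqslant\omega(1)t$ on $[0,1]$, local Lipschitz continuity implies $\omega$-continuity.

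Let $[u]_\omega:=\sup_{x\ne y}\|u(x)-u(y)\|/\omega(\|x-y\|)$. For every $\tau>0$,
$$[u]_\omega\leqslant\max\{\tau\operatorname{Lip}(u),\,2\|u\|_\infty\}/\omega(\tau).$$
Hence, if $\omega$ is not of Lipschitz type,
$$\|u_j\|_\infty\to0\ \text{ and }\ \sup_j\operatorname{Lip}(u_j)<\infty\quad\Longrightarrow\quad[u_j]_\omega\to0.\tag{2.2}$$

**Definition 2.1.** A locally Lipschitz function $f$ on an open set $U$ is *locally determined* if, for every nonempty open convex $V\subset U$, each locally Lipschitz $g:V\to\mathbb R$ with $\partial g\subset\partial f$ on $V$ differs from $f$ by a constant.

Determination is often defined by equality of subdifferentials. Under (1.2) the two definitions agree.

**Proposition 2.1.** *If $\partial f$ is $\omega$-continuous, it suffices in Definition 2.1 to consider functions $g$ with $\partial g=\partial f$ on $V$.*

*Proof.* Suppose that $\partial g_0\subset\partial f$ on $V$ and that $h:=g_0-f$ is not constant. Choose a compact nowhere dense set $D\subset h(V)$ of positive measure. Let $\theta(s)$ be the measure of $D\cap(-\infty,s]$, and put $g:=f+\theta\circ h$. Then $g-f$ is not constant. Each increment of $g$ is a convex combination of the corresponding increments of $f$ and $g_0$, so $g^\circ\leqslant f^\circ$.

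On any ball, $h$ is either constant or takes a value outside $D$. Therefore $\theta\circ h$ is locally constant on a dense open set, and $g^\circ=f^\circ$ there. Since $g^\circ(\cdot;v)$ is upper semicontinuous and $f^\circ(\cdot;v)$ is continuous, equality holds on $V$. □

## 3. *Lipschitz-like subdifferentials and $C^{1,1}$-regularity along a foliation*

We first describe what the Aubin property implies when no regularity is imposed on $f$.

**Theorem 3.1.** *Let $f$ be Lipschitz near $a\in X$. Assume that $\partial f$ has the Aubin property at $a$ for some $a^*$, and that $\dim\partial f(x)=k<\infty$ for all $x$ near $a$. Then there are a topological decomposition $X=E\oplus F$ with $\dim F=k$ and a bi-Lipschitz map $\Phi$ from a neighbourhood of $(0,0)\in E\times F$ onto a neighbourhood of $a$, with $\Phi(0,y)=a+y$ and $\Phi(e,y)\in a+e+F$, such that the following hold.*

(a) *The maps $\Phi(\cdot,y)$ and $f\circ\Phi(\cdot,y)$ are $C^{1,1}$, uniformly in $y$. The range of $D_e\Phi(e,y)$ is $\mathcal U_f(\Phi(e,y))$.*

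(b) *There are $q_0\in F^*$, $\rho>0$ and a ball $V$ centred at $a$ with the following property. For every $u:F\to\mathbb R$ with $\operatorname{Lip}(u-q_0)\leqslant\rho/2$, there is a Lipschitz function $g$ on $V$ such that $\partial g\subset\partial f$ on $V$ and $g(a+y)=u(y)$ for $y\in F\cap(V-a)$.*

Two lemmas are needed. The first gives Lipschitz equations for the affine hull of $\partial f(x)$.

**Lemma 3.1.** *Let $f$ be Lipschitz near $a$, assume (2.1), and let $k:=\dim\partial f(a)<\infty$. Then $\dim\partial f(x)\geqslant k$ near $a$.*

*If equality holds near $a$, there are a topological decomposition $X=E\oplus F$ with $\dim F=k$, a point $q_0\in F^*$, a number $\rho>0$, and Lipschitz maps $x\mapsto A(x)\in\mathcal L(E,F)$ and $x\mapsto b(x)\in E^*$ such that, for $x$ near $a$:*

(i) *every $x^*\in\partial f(x)$ satisfies*
$$\langle x^*,e+A(x)e\rangle=\langle b(x),e\rangle\quad\text{for all }e\in E;\tag{3.1}$$

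(ii) *every solution $x^*$ of (3.1) with $\|x^*|_F-q_0\|\leqslant\rho$ belongs to $\partial f(x)$.*

*Proof.* By moving $a^*$ slightly and decreasing $r$, we may assume that $a^*$ is in the relative interior of $\partial f(a)$. Choose a $k$-dimensional subspace $F$ such that the restriction map $R:X^*\to F^*$ sends $\operatorname{aff}\partial f(a)$ bijectively onto $F^*$. Let $E$ be a closed complement of $F$ and put $q_0:=Ra^*$. For some $\rho>0$,
$$q_0+2\rho\mathbb B\subset R\big(\partial f(a)\cap B(a^*,r/2)\big).$$
Put $K(x):=\partial f(x)\cap(a^*+\frac34r\mathbb B)$. For $x$ near $a$, (2.1) gives $q_0+2\rho\mathbb B\subset RK(x)+\rho\mathbb B$. The set $RK(x)$ is compact and convex, so a comparison of support functions yields
$$q_0+\rho\mathbb B\subset RK(x).\tag{3.2}$$
In particular, $\dim\partial f(x)\geqslant k$.

Suppose that equality holds near $a$. Then $R$ maps $\operatorname{aff}\partial f(x)$ bijectively onto $F^*$. Let $\Lambda_x$ be the inverse map, which is affine. By (3.2), $\Lambda_x$ sends $q_0+\rho\mathbb B$ into $K(x)$, so $\operatorname{Lip}(\Lambda_x)\leqslant r/\rho$.

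For $q\in q_0+\rho\mathbb B$ and $x,y$ near $a$, (2.1) provides $x^*\in\partial f(x)$ within $\ell\|x-y\|$ of $\Lambda_yq$. Since $x^*=\Lambda_xRx^*$ and $\|Rx^*-q\|\leqslant\ell\|x-y\|$, we obtain
$$\|\Lambda_xq-\Lambda_yq\|\leqslant\ell(1+r/\rho)\|x-y\|.$$
The formula
$$\langle\Lambda_xq,e\rangle=\langle b(x),e\rangle-\langle q,A(x)e\rangle\qquad(q\in F^*,\ e\in E)$$
therefore defines Lipschitz maps $A$ and $b$. The solutions of (3.1) are exactly the points $\Lambda_xq$. This gives (i), and (3.2) gives (ii). □

Assume now the hypotheses of Theorem 3.1, with $a=0$. For $e\in E$, let $\varphi_e$ be the time-one map of the Lipschitz vector field
$$V_e(x):=e+A(x)e.$$
Its flow at time $t$ is $\varphi_{te}$. Until the end of the proof of the theorem, all points and vectors are sufficiently close to $0$, and $C$ denotes constants independent of them.

Gronwall's inequality gives
$$\varphi_e(x)\in x+e+F,\qquad\|\varphi_e(x)-x\|\leqslant C\|e\|,\qquad\operatorname{Lip}(\varphi_e-\mathrm{id})\leqslant C\|e\|.\tag{3.3}$$
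By (3.1) and the chain rule,
$$f(\varphi_ex)-f(x)=\int_0^1\langle b(\varphi_{te}x),e\rangle\,dt,\qquad\text{so}\qquad\operatorname{Lip}(f\circ\varphi_e-f)\leqslant C\|e\|.\tag{3.4}$$
Since $f$ is Lipschitz, (3.3) and (3.4) imply
$$\big|[f(\varphi_ex+h)-f(\varphi_ex)]-[f(x+h)-f(x)]\big|\leqslant C\|e\|\,\|h\|.\tag{3.5}$$

The next lemma is the central step.

**Lemma 3.2.** *For small $e,e'\in E$, one has $\varphi_e\varphi_{e'}=\varphi_{e'}\varphi_e=\varphi_{e+e'}$ near $0$.*

*Proof.* Put $\psi_e:=\varphi_e-\mathrm{id}$. The commutator
$$v(x):=\varphi_{e'}\varphi_ex-\varphi_e\varphi_{e'}x=[\psi_{e'}(\varphi_ex)-\psi_{e'}(x)]-[\psi_e(\varphi_{e'}x)-\psi_e(x)]$$
belongs to $F$, and (3.3) gives
$$\|v(x)\|\leqslant C\|e\|\,\|e'\|.\tag{3.6}$$
We shall improve this quadratic bound to a cubic one.

Let $\|e\|,\|e'\|\leqslant\delta$, and consider the curve
$$c(s):=\varphi_{(1-s)e}\,\varphi_{e'}\,\varphi_{se}(x),\qquad0\leqslant s\leqslant1.$$
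It lies in $x+e+e'+F$, and $c(1)-c(0)=v(x)$. One passes from $c(s)$ to $c(s')$ by interchanging $\varphi_{e'}$ and $\varphi_{(s'-s)e}$. Thus (3.6) gives $\operatorname{Lip}(c)\leqslant C\delta^2$.

Suppose that the restriction of $f$ to $x+F$ is differentiable at $x$, with derivative $q\in F^*$. Three applications of (3.5) give, for each $s$ and for $h\in F$,
$$|f(c(s)+h)-f(c(s))-\langle q,h\rangle|\leqslant C\delta\|h\|+o(\|h\|).$$
Hence the Lipschitz function $s\mapsto f(c(s))-\langle q,c(s)-c(0)\rangle$ has derivative bounded by $C\delta^3$. With $m(x):=f(\varphi_{e'}\varphi_ex)-f(\varphi_e\varphi_{e'}x)$, it follows that
$$|m(x)-\langle q,v(x)\rangle|\leqslant C\delta^3.\tag{3.7}$$

Now let $x$ be any point near $0$, and let $\eta>0$. The maps $m$ and $v$ are continuous. By (3.7), at every point sufficiently close to $x$ where $f$ has a derivative $q'$ along $F$,
$$|m(x)-\langle q',v(x)\rangle|\leqslant C\delta^3+\eta.$$
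By Rademacher's theorem, such points have full measure in each coset of $F$ near $x$. Fubini's theorem and continuity then give the same bound for all difference quotients of $f$ near $x$ in the direction $v(x)$. Letting $\eta\downarrow0$, we obtain
$$f^\circ(x;v(x))\leqslant m(x)+C\delta^3,\qquad f^\circ(x;-v(x))\leqslant-m(x)+C\delta^3.$$
By (3.2), the sum of the left-hand sides is at least $2\rho\|v(x)\|$. Consequently,
$$\|\varphi_{e'}\varphi_ex-\varphi_e\varphi_{e'}x\|\leqslant C\max\{\|e\|,\|e'\|\}^3.\tag{3.8}$$

Write $\varphi_e=(\varphi_{e/N})^N$ and $\varphi_{e'}=(\varphi_{e'/N})^N$. Reversing the order of these products takes $N^2$ interchanges. By (3.8), each creates an error of at most $C(\delta/N)^3$. The remaining factors multiply that error by at most $(1+C\delta/N)^{2N}$. The total error is $O(1/N)$, so the flows commute.

The map $(s,t)\mapsto\varphi_{se}\varphi_{te'}x$ therefore has continuous partial derivatives, given by $V_e$ and $V_{e'}$. Its restriction to $s=t$ is an integral curve of $V_e+V_{e'}=V_{e+e'}$, which proves the last equality. □

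*Proof of Theorem 3.1.* Let $P$ be the projection onto $E$ along $F$. Put
$$\Phi(e,y):=\varphi_e(y),\qquad\pi(x):=\varphi_{-Px}(x)\in F.$$
By Lemma 3.2 and (3.3), the map $(e,x)\mapsto\varphi_e(x)$ is Lipschitz. Thus $\Phi$ is Lipschitz, and so is its inverse $x\mapsto(Px,\pi(x))$.

Lemma 3.2 and (3.4) show that $\Phi(\cdot,y)$ and $f\circ\Phi(\cdot,y)$ have the Gâteaux derivatives $\mathrm{id}_E+A(\Phi(e,y))$ and $b(\Phi(e,y))$. These are Lipschitz in $e$, uniformly in $y$. Lemma 3.1 gives $\mathcal U_f(x)=\{V_e(x):e\in E\}$. This proves (a).

For (b), define
$$g:=f+(u-f)\circ\pi.$$
Then $g$ is Lipschitz near $0$ and agrees with $u$ on $F$. Lemma 3.2 gives $\pi\circ\varphi_e=\pi$, so $g$ has the same increments as $f$ along the flows. Moreover, $x'+tV_e(x)=\varphi_{te}(x')+o(t)$ as $x'\to x$ and $t\downarrow0$. By (3.4),
$$g^\circ(x;V_e(x))=\langle b(x),e\rangle\quad\text{for all }e\in E.$$
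Applying this to $\pm e$, we see that every $x^*\in\partial g(x)$ satisfies (3.1).

On the coset $e+F$ we have $g=(f-f\circ\varphi_{-e})+u\circ\varphi_{-e}$. For $x$ in this coset and $h\in F$, (3.3) and (3.4) give
$$|g(x+h)-g(x)-\langle q_0,h\rangle|\leqslant(\rho/2+C\|e\|)\|h\|.$$
On a small ball $V$, independent of $u$, the right-hand side is at most $\rho\|h\|$. Hence $\|x^*|_F-q_0\|\leqslant\rho$ for $x^*\in\partial g(x)$, and Lemma 3.1(ii) gives $\partial g\subset\partial f$ on $V$. □

We can now replace the eds hypothesis of [**9**, Corollary 4.7] by local determination, provided the subdifferential has finite-dimensional values.

**Theorem 3.2.** *Let $f$ be Lipschitz near $a\in X$. Assume that $\partial f$ has the Aubin property at $a$ for some $a^*$, and that $\dim\partial f(x)<\infty$ for every $x$ near $a$.*

(a) *The conclusions of Theorem 3.1 hold at every point of a dense open subset of a ball centred at $a$.*

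(b) *If $f$ is locally determined, then $f$ is $C^{1,1}$ near $a$.*

*Proof.* Choose a ball $U$ centred at $a$ on which the hypotheses and (2.1) hold, and on which $\ell\|x-a\|<r$. For $x\in U$, the set $\partial f(x)$ meets $B(a^*,r)$, so $\partial f$ has the Aubin property at $x$ for some subgradient. By Lemma 3.1, $\dim\partial f$ is lower semicontinuous on $U$.

By Baire's theorem, each nonempty open subset of $U$ contains a ball on which this dimension is bounded. Near a point of that ball where it is largest, it is constant. Thus $\dim\partial f$ is locally constant on a dense open set $G\subset U$, which proves (a).

Suppose that $f$ is locally determined. If the dimension were positive at a point of $G$, two distinct linear choices of $u$ in Theorem 3.1(b) would give solutions of $\partial g\subset\partial f$ with nonconstant difference. So $\partial f$ is single-valued on $G$.

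Fix $y\in U$ and let $x\to y$ within $G$ in (2.1). It follows that $\partial f(y)\cap B(a^*,r)$ is a singleton. By convexity, so is $\partial f(y)$. Now (2.1) says that $\partial f$ is a single-valued Lipschitz map on $U$, and the mean value theorem gives (b). □

The following example shows that determination on the whole domain is not enough. It also shows that the functions $g$ of Theorem 3.1(b) cannot in general be chosen of class $C^1$.

**Example 3.1.** Partition $\mathbb R$ into countably many measurable sets, each meeting every interval in positive measure (see [**6**, Lemma 2.2]). Let $\vartheta$ take on these sets the values of a sequence dense in $[0,2\pi]$. Put
$$f(t,y):=\int_0^y\cos(t-\vartheta(s))\,ds.$$
Then $\partial f=\{\partial_tf\}\times[-1,1]$, which is locally Lipschitz.

If $\partial g\subset\partial f$ on a rectangle $J\times W$, then $g=f+c(y)$, where $|c'(y)+\cos(t-\vartheta(y))|\leqslant1$ for almost every $y$ and all $t\in J$. When $J$ has length greater than $2\pi$, this forces $c$ to be constant. Thus $f$ is determined on $\mathbb R^2$ as a whole.

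On no rectangle is such a $g$ of class $C^1$. Indeed, for $0<|t-t'|<2\pi$, the derivative of $g(t,\cdot)-g(t',\cdot)$ is $\cos(t-\vartheta)-\cos(t'-\vartheta)$, which has no continuous representative on any interval.

## 4. *Nowhere smooth determined functions with continuous subdifferentials*

This section shows that neither the Lipschitz scale nor the finite dimension of the values can be dropped from Theorem 3.2(b).

**Theorem 4.1.** *Let $\omega$ be a modulus, and assume one of the following:*

(I) *$\dim X\geqslant2$ and $\omega$ is not of Lipschitz type;*

(II) *$\dim X=\infty$ and $\omega(t)=t$.*

*Then there are a locally determined Lipschitz function $f:X\to\mathbb R$, a map $S:X\to X^*$ with $[S]_\omega<\infty$, and a norm-compact convex set $Q\subset X^*$ with more than one point, such that*
$$\partial f(x)=S(x)+Q\quad\text{for all }x\in X.$$
*In case* (I)*, $Q$ is a segment.*

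After an equivalent renorming, we write $X=\mathbb R\times Y$ with $\|(t,y)\|=|t|+\|y\|$. We begin by choosing $Q\subset Y^*$, together with approximating polytopes $Q_N$ and a countable set $Y_0\subset Y$.

In case (I), choose $e\in Y$ and $\xi\in Y^*$ with $\langle\xi,e\rangle=1$. Put $Q=Q_N:=[-\xi,\xi]$ and $Y_0:=\mathbb Qe$.

In case (II), choose a biorthogonal system $(e_\sigma,\xi_\sigma)$ in $Y\times Y^*$, indexed by the finite sequences $\sigma$ of signs. Scale it so that $\|\xi_\sigma\|\leqslant2^{-|\sigma|}$, where $|\sigma|$ is the length of $\sigma$. Define
$$d_\emptyset:=0,\qquad d_{\sigma\pm}:=d_\sigma\pm\xi_\sigma,\qquad Q_N:=\operatorname{co}\{d_\sigma:|\sigma|=N\}.$$
The $2^N$ points defining $Q_N$ have sum zero. They span the $(2^N-1)$-dimensional space generated by the $\xi_\sigma$ with $|\sigma|<N$. So $Q_N$ is a simplex with barycentre $0$, and $Q_N\subset Q_{N+1}$. Let $Q$ be the closure of $\bigcup_NQ_N$. It is compact, because $Q\subset Q_N+2^{1-N}\mathbb B$. Let $Y_0$ be the rational span of the $e_\sigma$.

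In both cases, $0$ is interior to $Q_N$ relative to $Z_N:=\operatorname{span}Q_N$. Put
$$p(v):=\max_{q\in Q}\langle q,v\rangle,\qquad|v|_Q:=\max\{p(v),p(-v)\}.$$
The set $Y_0$ is dense in $Y$ for the seminorm $|\cdot|_Q$. This is clear in case (I). In case (II) it follows from
$$\Big|v-\sum_{|\sigma|<N}\langle\xi_\sigma,v\rangle e_\sigma\Big|_Q\leqslant2^{1-N}\|v\|.$$

Let $C_b^\infty$ denote the smooth functions that are bounded together with each of their derivatives. Let $\mathcal S$ be the set of $f\in C_b^\infty(X)$ such that
$$[\partial_tf]_\omega<1\qquad\text{and}\qquad D_yf(X)\subset\theta Q_N\ \text{ for some }N\geqslant1\text{ and }\theta\in(0,1).\tag{4.1}$$
Such an $f$ depends on $y$ only through the finite-dimensional quotient $Y/Z_N^\perp$, where $Z_N^\perp$ is the annihilator of $Z_N$ in $Y$. Note that $0\in\mathcal S$.

Let $\mathcal F$ be the closure of $\mathcal S$ for the norm $\|f\|_\infty+\|\partial_tf\|_\infty$. It is a complete metric space. Each $f\in\mathcal F$ is Lipschitz and satisfies
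$$[\partial_tf]_\omega\leqslant1,\qquad f(t,y')-f(t,y)\leqslant p(y'-y).\tag{4.2}$$

The first lemma will make the subdifferential as large as (4.2) permits.

**Lemma 4.1.** *For $v\in Y_0$ and $\varepsilon>0$, let $\mathcal A(v,\varepsilon)$ be the set of $f\in\mathcal F$ for which there is $\tau\in(0,\varepsilon)$ such that every ball of radius $\varepsilon$ in $Y$ contains a point $y'$ with*
$$f(t,y'+\tau v)-f(t,y')>\tau(p(v)-\varepsilon)\quad\text{for all }t.$$
*Then $\mathcal A(v,\varepsilon)$ has dense interior in $\mathcal F$.*

*Proof.* Let $f\in\mathcal S$. Increasing $\theta$ and $N$ in (4.1), we find $q\in\theta Q_N$ with $\langle q,v\rangle>p(v)-\varepsilon/2$. We work in $Y/Z_N^\perp$, whose dual is $Z_N$, and fix an $\varepsilon/2$-dense lattice $\Gamma$ in that space.

For $\delta>0$, choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ near $0$, supported in $B(0,\delta)$, and satisfying $\|y\|\,\|D\chi(y)\|\leqslant\delta$. A slowly varying function of the logarithm of a Euclidean norm has these properties. Put
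$$g(t,y):=f(t,y)+\sum_{z\in\Gamma}\chi(y-z)\big[f(t,z)+\langle q,y-z\rangle-f(t,y)\big].$$
For small $\delta$ the supports are disjoint, $g\in C_b^\infty$, and both $g-f$ and $\partial_t(g-f)$ are uniformly $O(\delta)$.

For $y$ near $z\in\Gamma$,
$$D_yg=(1-\chi)D_yf+\chi q+O(\delta),\qquad\partial_tg=(1-\chi)\partial_tf(t,y)+\chi\,\partial_tf(t,z),$$
where the error term lies in $Z_N$. Thus $D_yg(X)\subset\theta'Q_N$ for some $\theta'<1$ when $\delta$ is small. Differentiating the second identity gives $\operatorname{Lip}(\partial_tg)\leqslant\operatorname{Lip}(\partial_tf)+O(\delta)$. Hence $[\partial_tg]_\omega<1$ for small $\delta$, directly in case (II) and by (2.2) in case (I). So $g\in\mathcal S$.

For a sufficiently small $\tau$, we have $g(t,y'+\tau v)-g(t,y')=\tau\langle q,v\rangle$ whenever the class of $y'$ lies in $\Gamma$. Every element of $\mathcal F$ within $\tau\varepsilon/4$ of $g$ therefore belongs to $\mathcal A(v,\varepsilon)$. □

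The second lemma will give determination. For an open interval $J$, a *$J$-chain* consists of points $y_0,\dots,y_m\in Y$ and numbers $t_1,\dots,t_m\in J$. Its *$f$-cost* is
$$\sum_{i=1}^m\big[p(y_i-y_{i-1})-f(t_i,y_i)+f(t_i,y_{i-1})\big].$$

**Lemma 4.2.** *For a nonempty open interval $J$, $v\in Y_0$ and $\varepsilon>0$, let $\mathcal B(J,v,\varepsilon)$ be the set of $f\in\mathcal F$ such that, for every $y\in Y$, there is a $J$-chain of $f$-cost less than $\varepsilon$ with*
$$\|y_0-y\|<\varepsilon,\qquad y_m=y_0+v,\qquad\operatorname{dist}(y_i,[y,y+v])<\varepsilon\ \text{ for all }i.\tag{4.3}$$
*Then $\mathcal B(J,v,\varepsilon)$ has dense interior in $\mathcal F$.*

*Proof.* We may assume $v\ne0$. Let $f\in\mathcal S$, with $\theta$ as in (4.1). It suffices to find $g\in\mathcal S$ arbitrarily close to $f$ that admits, for every $y$, a chain satisfying (4.3) with $g$-cost at most $\varepsilon/2$, the number of steps being bounded independently of $y$. The same chains then serve for a neighbourhood of $g$.

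*Case* (I). Changing the signs of $e$ and $\xi$ if necessary, write $v=\beta e$ with $\beta>0$. Put $\eta:=\langle\xi,y\rangle$ and write $D_yf=f_\eta\xi$, so that $|f_\eta|\leqslant\theta$. Choose $\theta'\in(\theta,1)$ with $\beta(1-\theta')<\varepsilon/4$.

For a sufficiently large integer $n$, there is a smooth $1$-periodic function $\zeta$ with
$$-(1-\theta)/4\leqslant\zeta'\leqslant1,\qquad\zeta'=1\ \text{ on }[0,1/n].\tag{4.4}$$
Take smooth functions $\kappa_0,\dots,\kappa_{n-1}$ with values in $[0,1]$ and disjoint compact supports in $J$, and points $\tau_j$ with $\kappa_j(\tau_j)=1$. For $s>0$, put
$$g:=f+s(\theta'-f_\eta)\sum_{j=0}^{n-1}\kappa_j(t)\,\zeta(\eta/s-j/n).$$
Then
$$g_\eta=f_\eta+(\theta'-f_\eta)\sum_j\kappa_j(t)\,\zeta'(\eta/s-j/n)+O(s),$$
and the main term lies in $[-(1+\theta)/2,\theta']$. The functions $g-f$ and $\partial_t(g-f)$ are $O(s)$, and the latter has Lipschitz constant $O(1)$. By (2.2), $g\in\mathcal S$ for small $s$, and $g\to f$ as $s\downarrow0$.

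Subdivide $[y,y+v]$ at the points where $\eta\in(s/n)\mathbb Z$. There are at most $\beta n/s+2$ pieces. On each piece, $\eta/s\in\mathbb Z+[j/n,(j+1)/n]$ for some $j$, and then $g_\eta=\theta'+O(s)$ at $t=\tau_j$. Using this value of $t$ on that piece gives a chain of cost at most $\beta(1-\theta'+O(s))$. This is at most $\varepsilon/2$ for small $s$.

*Case* (II). We choose $\delta$, $N$, $s$ and $n$, in this order.

Fix $\delta\in(0,1)$ with $4\delta|v|_Q<\varepsilon/4$. Take $t_+,t_-\in J$ and $\kappa\in C_b^\infty(\mathbb R)$ with $|\kappa|\leqslant1-\delta$ and $\kappa(t_\pm)=\pm(1-\delta)$.

Let $N$ be so large that (4.1) holds and $v$ is a combination of the $e_\sigma$ with $|\sigma|<N$. Write $D_yf$ in barycentric coordinates:
$$D_yf=\sum_{|\sigma|=N}\lambda_\sigma d_\sigma,\qquad\lambda_\sigma\in C_b^\infty,\quad\lambda_\sigma\geqslant(1-\theta)2^{-N},\quad\sum_\sigma\lambda_\sigma=1.$$
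Passing from $N$ to $N+1$ splits each $\lambda_\sigma$ into two equal halves. So $L:=\sum_{|\sigma|=N}\|\partial_t(\kappa\lambda_\sigma)\|_\infty$ does not depend on $N$. Fix $N$ so that also
$$\operatorname{Lip}(\partial_tf)+2^{-N}L<1.$$

For $s>0$, put
$$g:=f+s\,\kappa(t)\sum_{|\sigma|=N}\lambda_\sigma\sin(\langle\xi_\sigma,y\rangle/s).$$
The functions $g-f$ and $\partial_t(g-f)$ are $O(s)$. Since $\|\xi_\sigma\|\leqslant2^{-N}$, the Lipschitz constant of $\partial_t(g-f)$ is at most $2^{-N}L+O(s)$. With $c_\sigma(y):=\cos(\langle\xi_\sigma,y\rangle/s)$, we have
$$D_yg=\sum_{|\sigma|=N}\lambda_\sigma(d_\sigma+\kappa c_\sigma\xi_\sigma)+O(s),\tag{4.5}$$
where the error term lies in $Z_N$. The barycentric coordinates of the main term in $Q_{N+1}$ are
$$\tfrac12\lambda_\sigma(1\pm\kappa c_\sigma)\geqslant\delta(1-\theta)2^{-N-1}.$$
Therefore $g\in\mathcal S$ for small $s$, and $g\to f$ as $s\downarrow0$.

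To construct the chains, put
$$h_\sigma:=p(v)-\langle d_\sigma,v\rangle\in[0,2|v|_Q],\qquad w:=\sum_{|\sigma|=N}h_\sigma e_\sigma.$$
At the vertices of $Q_{N'}$ with $N'>N$, each of $v+w$ and $v-w$ takes the values $\langle d_\sigma,v\rangle\pm h_\sigma$, where $|\sigma|=N$. Hence
$$p(v+w)=p(v-w)=p(v).\tag{4.6}$$
If $z\in Y$ satisfies $c_\sigma(z)\geqslant1-\delta$ for all $|\sigma|=N$, then (4.5) gives
$$\begin{aligned}\langle D_yg(t_\pm,z),v\pm w\rangle&=p(v)-\sum_\sigma\lambda_\sigma h_\sigma\big(1-(1-\delta)c_\sigma(z)\big)+O(s)\\&\geqslant p(v)-4\delta|v|_Q-O(s).\end{aligned}\tag{4.7}$$

Given $y$, choose $y_0=y+\sum_{|\sigma|=N}\beta_\sigma e_\sigma$ with $|\beta_\sigma|\leqslant2\pi s$ such that every $\langle\xi_\sigma,y_0\rangle$, $|\sigma|=N$, lies in $2\pi s\mathbb Z$. Fix $s$, independently of $y$, so small that $\|y_0-y\|<\varepsilon/2$ and the last error term in (4.7) is at most $\varepsilon/4$.

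Starting at $y_0$, take alternately the step $(v+w)/(2n)$ with $t=t_+$ and the step $(v-w)/(2n)$ with $t=t_-$, each $n$ times. The chain ends at $y_0+v$. Every point of the resulting polygonal line has the form $y_0+\tau v+\tau'w$, with $0\leqslant\tau\leqslant1$ and $0\leqslant\tau'\leqslant1/(2n)$.

Since $\langle\xi_\sigma,v\rangle=0$ for $|\sigma|=N$, we can choose $n$, independently of $y$, so that (4.3) holds and every $c_\sigma$ is at least $1-\delta$ along this line. By (4.6) and (4.7), the cost is at most $\varepsilon/2$. □

*Proof of Theorem 4.1.* By Baire's theorem, some $f\in\mathcal F$ belongs to all the sets $\mathcal A(v,1/j)$ and $\mathcal B(J,v,1/j)$, where $v\in Y_0$, $j\geqslant1$ and $J$ has rational endpoints.

Membership in the sets $\mathcal A$, together with (4.2), gives $f^\circ(x;(0,v))=p(v)$ for all $x\in X$ and $v\in Y_0$. Both sides are sublinear in $v$ and bounded above by $|v|_Q$, so the equality extends to all $v\in Y$. Since $\partial_tf$ is continuous, $f^\circ(x;(\tau,v))=\tau\,\partial_tf(x)+p(v)$. Thus
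$$\partial f(x)=\{\partial_tf(x)\}\times Q,$$
and we may take $S:=(\partial_tf,0)$.

It remains to prove local determination. It is enough to consider a locally Lipschitz $g$ with $\partial g\subset\partial f$ on $J\times W$, where $J$ has rational endpoints and $W$ is a ball. Then $\partial_tg=\partial_tf$, so $g-f=c(y)$ for a function $c$ on $W$. By the mean value theorem, for $t\in J$ and $y,y'\in W$,
$$c(y')-c(y)\leqslant p(y'-y)-f(t,y')+f(t,y)\leqslant2|y'-y|_Q.\tag{4.8}$$
In particular, $c(y_m)-c(y_0)$ is at most the $f$-cost of any $J$-chain in $W$ from $y_0$ to $y_m$.

Let $v\in Y_0$ and $[y,y+v]\subset W$. Using the chains of Lemma 4.2 and letting $j\to\infty$, we obtain $c(y+v)\leqslant c(y)$. Exchanging the endpoints gives equality. By continuity, $c$ is constant on every segment of $W$ parallel to a vector of $Y_0$.

For $y\in W$, $w\in Y$, $v\in Y_0$ and small $\tau>0$, (4.8) now gives
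$$|c(y+\tau w)-c(y)|=|c(y+\tau w)-c(y+\tau v)|\leqslant2\tau|w-v|_Q.$$
As $Y_0$ is dense for $|\cdot|_Q$, all directional derivatives of $c$ vanish. Hence $c$ is constant. □

Together, Theorems 3.2 and 4.1 give the classification.

**Theorem 4.2.** *Let $X$ be a nonzero Banach space and $\omega$ a modulus. Consider the locally Lipschitz, locally determined functions on nonempty open subsets of $X$ whose Clarke subdifferential is $\omega$-continuous. The following are equivalent:*

(a) *every such function is of class $C^{1,\omega}$;*

(b) *every such function is strictly differentiable at some point;*

(c) *either $\dim X=1$, or $\dim X<\infty$ and $\omega$ is of Lipschitz type.*

*Proof.* Clearly (a) implies (b). If (c) fails, Theorem 4.1 provides a counterexample to (b). In infinite dimension, case (II) serves for every $\omega$.

Assume (c). If $\dim X=1$, the midpoint of $\partial f(x)$ is an $\omega$-continuous selection. By local determination, $f$ is locally a primitive of this selection, so (a) holds. In the other case, $\partial f$ has the Aubin property everywhere, and Theorem 3.2(b) gives (a). □

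**Remark 4.1.** The functions of Theorem 4.1 satisfy (1.1) for $\gamma=0$, but no stable form of it. For any $\gamma>0$ and $x^*\in\partial f(x)$, the linear function $g=x^*$ satisfies $\partial g\subset\partial f+\gamma\mathbb B$ near $x$. Yet $\operatorname{Lip}(g-f)\geqslant\frac12\operatorname{diam}Q$ on every neighbourhood of $x$.

Moreover, an $\omega$-continuous selection passes through every point of the graph of $\partial f$, while no $C^1$ function on a nonempty open set has its derivative in $\partial f$. Thus local determination cannot replace the eds hypothesis in the selection result [**9**, Corollary 4.5(a)] when $\dim X\geqslant2$.

## 5. *Nonintegrability beyond the Lipschitz scale*

In case (I) of Theorem 4.1, the subspaces $\mathcal U_f(x)$ do not depend on $x$, so they still define a foliation. Our last result shows that this too can fail for every modulus that is not of Lipschitz type.

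**Theorem 5.1.** *Let $\omega$ be a modulus that is not of Lipschitz type. There is a Lipschitz function $f:\mathbb R^3\to\mathbb R$ such that $\partial f$ is $\omega$-continuous, every $\partial f(x)$ is a nondegenerate segment, and no $C^1$ surface is everywhere tangent to the plane field $\mathcal U_f$.*

*Proof.* For $\alpha\in C_b^\infty(\mathbb R)$ and $f\in C_b^\infty(\mathbb R^3)$, put
$$b_1:=\partial_1f,\qquad b_2:=\partial_2f+\alpha(x_1)\partial_3f.$$
Let $\mathcal S'$ be the set of quadruples $(\alpha,f,b_1,b_2)$ so obtained for which $\|\partial_3f\|_\infty$, $[\alpha]_\omega$, $[b_1]_\omega$ and $[b_2]_\omega$ are all less than $1$. Let $\mathcal F'$ be its uniform closure. To each element of $\mathcal F'$ associate the $\omega$-continuous field of segments
$$K(x):=\{(b_1(x),\,b_2(x)-q\alpha(x_1),\,q):|q|\leqslant1\}.$$
On $\mathcal S'$ we have $\nabla f\in K$. The mean value inequality passes to uniform limits, so on $\mathcal F'$ the function $f$ is Lipschitz and $\partial f\subset K$.

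Consider the following open conditions on $\mathcal F'$:

(i) $\alpha$ is nonconstant on a given open interval;

(ii) for a given sign, a given open ball and a given $\varepsilon>0$, some segment in the ball parallel to the third axis carries a difference quotient of $\pm f$ greater than $1-\varepsilon$.

Condition (i) is dense, since we may add a small multiple of a bump function to $\alpha$.

For (ii), the symmetry $f\mapsto-f$ allows us to take the plus sign. Start from an element of $\mathcal S'$, and let $z$ be the centre of the ball. First replace $\alpha$ by
$$\alpha+\chi((x_1-z_1)/r)\,(\alpha(z_1)-\alpha),$$
where $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$. This changes $\alpha$ and $b_2$ by functions of size $O(r)$ and Lipschitz constant $O(1)$. By (2.2) we remain in $\mathcal S'$ for small $r$. We may thus assume that $\alpha$ is constant on an interval $I$ around $z_1$.

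Choose $\|\partial_3f\|_\infty<\theta<\theta'<1$ with $\theta'>1-\varepsilon$, and take $\zeta$ as in (4.4). Let $\kappa$ be smooth, compactly supported in $I$, with values in $[0,1]$ and $\kappa(z_1)=1$. Put
$$g:=f+s\,\kappa(x_1)(\theta'-\partial_3f)\,\zeta\Big(\frac{x_3-z_3-\alpha(z_1)(x_2-z_2)}s\Big).$$
For $x_1\in I$, the fields $\partial_1$ and $\partial_2+\alpha\partial_3$ annihilate the argument of $\zeta$. So $b_1$ and $b_2$ change by functions of size $O(s)$ and Lipschitz constant $O(1)$. As in case (I) of Lemma 4.2, $\|\partial_3g\|_\infty<1$ for small $s$, and $\partial_3g(z)=\theta'+O(s)$. By (2.2), the new quadruple lies in $\mathcal S'$, and it satisfies (ii). Hence (ii) is dense.

By Baire's theorem, some element of $\mathcal F'$ satisfies (i) and (ii) for both signs and all rational intervals, balls and $\varepsilon$. For this element, $f^\circ(x;\pm(0,0,1))=1$ everywhere. Thus $\partial f=K$, and
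$$\mathcal U_f(x)=\{v\in\mathbb R^3:v_3=\alpha(x_1)v_2\}.$$
A $C^1$ surface tangent to this field would locally be a graph $x_3=h(x_1,x_2)$ with $\partial_1h=0$ and $\partial_2h=\alpha(x_1)$. Then $\alpha$ would be constant on an interval, contrary to (i). □
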